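# Minimax Rates for Nonparametric Estimation of Ordinary Differential Equations at a Fixed Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many solutions of $\dot u=f(u)$ in $\mathbb R^d$ are measured with noise at a few multiples of a fixed time step. Schötz and Siebel showed that consistent estimation of a general $\beta$-Hölder function $f$ is then impossible. We show that for dissipative systems the answer depends on the dynamics. If all solutions converge to one linearly stable equilibrium, the minimax squared error from $n$ observations has exact order $n^{-2(\beta-\rho)/(2\beta+d)}$, where $\rho$ is the ratio of the fastest to the slowest decay rate. The order is the same for pointwise, integrated and uniform loss. For $\rho\ge\beta$, the function $f$ is not identifiable. We then prove a uniform error bound of the same form, with a finite number in place of $\rho$, for every sufficiently smooth dissipative Axiom A system. This covers multistability, limit cycles and hyperbolic chaos. In the plane, it covers an open and dense set of smooth inward-pointing fields.

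## 1 Introduction

**Motivation.** Many instruments record at a frequency that the experimenter cannot change. More data can be collected by restarting the experiment from new states, but consecutive records remain the same time apart. We ask whether a differential equation can be learned from such data, and how fast.

**Model.** Let $U(f,x,t)$ be the state at time $t$ of the solution of $\dot u=f(u)$ that starts in $x\in\mathbb R^d$. We use the *stubble model* of Schötz and Siebel [SS24]. Known initial conditions $x_1,\dots,x_m$ fill a domain $Q$, and the $n=mk$ observations are
$$Y_{j,i}=U(f,x_j,i\Delta)+\varepsilon_{j,i},\qquad j\le m,\quad i\le k. \tag{1}$$
For small $\Delta$, the minimax squared error for the *model function* $f$ in a $\beta$-Hölder class has order
$$(n\Delta^2)^{-\frac{2\beta}{2\beta+d}}+\Delta^{2\beta}, \tag{2}$$
by [SS24, Corollary 3.11] and the upper bound in [Sch24]. The second term does not decrease with $n$. It is caused by aliasing: a constant field, which carries every state out of $Q$, has periodic modifications with the same time-$\Delta$ map [SS24, Theorem 3.6].

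We keep $\Delta$ and $k$ fixed and consider *dissipative* systems, by which we mean that solutions starting in $Q$ stay in $Q$.

**Inverse Problems.** Regression recovers the map $\varphi=U(f,\cdot,\Delta)$. Whether $\varphi$ determines $f$ is a classical question about maps that commute with $\varphi$. Kopell [Kop70] showed that smooth maps commuting with a contraction are determined by their jets at the fixed point. Palis and Yoccoz [PY89] carry such rigidity across the basins of Axiom A diffeomorphisms. The requirement that smoothness exceed a ratio of decay rates goes back to Sternberg [Ste57], and appears as the spectral spread condition in [KR21]. The threshold $\beta>\rho$ below is therefore suggested by this qualitative theory. Our subject is how much accuracy is lost in the inversion.

**Related Work.** Consistency in [Sch24] requires $\Delta\to0$. Henneuse [Hen25] obtains pointwise rates for random initial conditions, and Pan and Bölcskei [PB26] study identification from sets of solutions. Aliasing is analysed through the Koopman operator in [Zen+22, CS26]. To our knowledge, none of these works gives a vanishing error bound for Hölder model functions at a fixed step. For diffusions, the corresponding low-frequency problem is treated by spectral methods in [GHR04, Nic24].

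**Contributions.** We analyse one estimator, which is given no information about the dynamics, in two models.

**In the monostable model,** all solutions converge to an equilibrium with stiffness ratio $\rho$. We prove (Corollary 3.6)
$$\inf_{\hat f}\sup_f\mathbf E_f\|\hat f-f\|^2\asymp n^{-\frac{2(\beta-\rho)_+}{2\beta+d}}. \tag{3}$$
Thus a fixed step costs as much as estimating $\rho$ derivatives of a regression function. The lower bound holds in every neighbourhood of every smooth, inward-pointing monostable system with a diagonalizable stable linearization.

**In the hyperbolic model,** there may be several attractors, saddles, cycles and chaotic sets. We prove (Theorem 4.3, Corollary 4.4)
$$\mathbf E_f\sup_{x\in Q}|\hat f(x)-f(x)|^2\le Cn^{-\frac{2(\beta-\rho^*)}{2\beta+d}}\qquad\text{for }\beta>\rho^*,$$
where $\rho^*<\infty$ depends on the dynamics but not on $\beta$. No relation between $\Delta$ and the periods of the system is excluded.

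**Overview.** Section 2 defines the model and the estimator. Sections 3 and 4 state the results and sketch the arguments. Appendices A and B contain the analytical and statistical tools, and Appendices C and D the full proofs. Appendix E extends (3) to long time steps.

## 2 General Model

### 2.1 Model Definition

**Notation 2.1.**

(i) We write $|\cdot|$ for Euclidean and operator norms, $|v|_X=\sup_{x\in X}|v(x)|$, and $B(x,R)$ for closed balls.

(ii) The domain $Q\subset\mathbb R^d$ is compact and convex with nonempty interior, for example $[0,1]^d$.

(iii) Let $\beta>1$ and let $\ell$ be the largest integer strictly below $\beta$. Let $\|f\|_\beta$ be the maximum of $|D^jf|_{\mathbb R^d}$, $0\le j\le\ell$, and of the $(\beta-\ell)$-Hölder constant of $D^\ell f$. Set
$$\mathcal F=\{f\colon\mathbb R^d\to\mathbb R^d:\ \|f\|_\beta\le L,\ |Df|_{\mathbb R^d}\le L_1\}.$$

(iv) Positive constants $c,C$ may change from line to line. They may depend on $Q,\beta,L,L_1,\Delta,k$ and on the parameters of the assumptions and classes in force. They never depend on $n$ or on the member of a class.

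We observe (1) with $f\in\mathcal F$ and $x_j\in Q$, and assume the following throughout.

**Assumption 2.2.**

- NOISE: The $\varepsilon_{j,i}$ are independent with a common centred sub-Gaussian law $P$. Its shifts satisfy $\mathrm{KL}(v+P,v'+P)\le C_{\rm noise}|v-v'|^2$.
- COVER: For $x\in Q$ and $C_{\rm cvr}m^{-1/d}\le R\le1$, the number of $x_j$ in $B(x,R)$ lies between $C_{\rm cvr}^{-1}mR^d$ and $C_{\rm cvr}mR^d$.

Nondegenerate Gaussian noise and a regular grid are examples.

By convexity, $Q\cap B(x,R)$ contains a ball of radius $c_QR$ whenever $x\in Q$ and $R\le1$. Hence there are constants $C_{Q,j}\ge1$ such that
$$|P|_{B(x,2R)}+R|DP|_{B(x,2R)}\le C_{Q,j}|P|_{Q\cap B(x,R)} \tag{4}$$
for all polynomial maps $P$ of degree at most $j$. We set
$$\Delta_j=(4C_{Q,j}L_1)^{-1}.$$

We say that $f$ *points inward* if $\langle f(x),\nu\rangle<0$ for every $x\in\partial Q$ and every outer unit normal $\nu$ at $x$. This property survives uniformly small perturbations. It implies $U(f,Q,t)\subset\operatorname{int}Q$ for $t>0$ and, by Brouwer's theorem, that $Q$ contains an equilibrium.

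### 2.2 Target: Estimation of the Model Function

Set $r=n^{-1/(2\beta+d)}$ and choose a maximal $r$-separated set $\{z_a\}\subset Q$. Let $P_a$ be the least squares polynomial of degree at most $\ell$ for the pairs $(x_j,Y_{j,1})$ with $x_j\in B(z_a,r)$. Define $\hat\varphi(x)=P_a(x)$, where $z_a$ is a nearest centre to $x$. The estimator is
$$\hat f\in\operatorname*{arg\,min}_{g\in\mathcal F}\ \sup_{x\in Q}\frac{|U(g,x,\Delta)-\hat\varphi(x)|}{\log\big(e+|\hat\varphi(x)-x|/r\big)}. \tag{5}$$
The denominator demands the closest fit where the state hardly moves. The class $\mathcal F$ is compact under locally uniform convergence and the criterion is continuous in $g$, so a measurable minimizer exists. We make no claim about the cost of computing it.

## 3 Monostable Model

### 3.1 Model

**Definition 3.1.** Let $\lambda>0$ and $\rho,M\ge1$. The class $\mathcal S=\mathcal S(\lambda,\rho,M)$ consists of all $f\in\mathcal F$ for which $Q$ is forward invariant and there is $p\in Q$ with
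$$|U(f,x,t)-p|\le Me^{-\lambda t}|x-p|,\qquad |D_xU(f,x,t)^{-1}|\le Me^{\rho\lambda t} \tag{6}$$
for all $x\in Q$ and $t\ge0$.

The lower bound is local around a reference system $f_0$.

**Assumption 3.2.**

- SINK: The field $f_0$ is $C^\infty$, points inward, and satisfies $\|f_0\|_\beta<L$ and $|Df_0|_{\mathbb R^d}<L_1$. All solutions starting in $Q$ converge to an equilibrium $p$. The matrix $Df_0(p)$ is diagonalizable over $\mathbb C$. The real parts of its eigenvalues have maximum $-\lambda<0$ and minimum $-\rho\lambda$.

We call $x_0\in Q$ *slow* if $\inf_{t\ge0}e^{\lambda t}|U(f_0,x_0,t)-p|>0$.

**Remark 3.3.**

(i) **Example.** On a cube with centre $p$, take $f_0(x)=-\operatorname{diag}(\lambda_1,\dots,\lambda_d)(x-p)$ with small $0<\lambda_1\le\dots\le\lambda_d$, cut off outside the cube. Then $\rho=\lambda_d/\lambda_1$. Scalar equations and planar spirals have $\rho=1$.

(ii) **Interpretation.** The number $\rho$ is the stiffness ratio known from numerical analysis. A point is slow if its solution contains the slowest mode. Appendix C.2 shows that slow points exist and that $f_0\in\mathcal S$ for large $M$.

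### 3.2 Upper Bound

**Theorem 3.4.** *Let $1\le\rho<\beta$ and $\Delta\le\Delta_\ell$. Then*
$$\sup_{f\in\mathcal S}\mathbf E_f|\hat f-f|_Q^2\le Cn^{-\frac{2(\beta-\rho)}{2\beta+d}}.$$

The proof is given in Appendix C.1.

*Proof sketch.* Within distance $r$ of $p$, a state moves only a fraction of $r$ in one step. Aliasing is invisible at this scale, and $f$ is recovered there with the regression accuracy $r^\beta$. The identity $D\varphi\,f=f\circ\varphi$ carries this information backward along solutions. Reaching $B(p,r)$ takes time $\lambda^{-1}\log(1/r)$, over which errors grow by the factor $r^{-\rho}$. The errors added along the way form a geometric series. ∎

### 3.3 Lower Bound

**Theorem 3.5.** *Assume SINK. Let $\Delta>0$ be arbitrary and let $x_0$ be slow. There is $M_0$, depending only on $f_0$ and $Q$, with the following property. For $M\ge M_0$ and $\epsilon>0$, set*
$$\mathcal S_0=\{f\in\mathcal S(\lambda,\rho,M):\|f-f_0\|_\beta\le\epsilon\}.$$
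*Then, with constants that may also depend on $f_0,x_0,\epsilon$, all $n\ge C$ satisfy*
$$\inf_{\tilde f}\sup_{f\in\mathcal S_0}\mathbf E_f|\tilde f(x_0)-f(x_0)|^2\ge cn^{-\frac{2(\beta-\rho)_+}{2\beta+d}},$$
$$\inf_{\tilde f}\sup_{f\in\mathcal S_0}\mathbf E_f\|\tilde f-f\|_{L^1(Q)}^2\ge cn^{-\frac{2(\beta-\rho)_+}{2\beta+d}},$$
*where $\tilde f$ is any estimator. If $\rho\ge\beta$, there is $f_1\in\mathcal S_0$ with $f_1(x_0)\ne f_0(x_0)$ and $U(f_1,x,i\Delta)=U(f_0,x,i\Delta)$ for all $x\in Q$, $i\in\mathbb N$.*

The proof is given in Appendix C.2. Like [SS24, Theorem 3.6], it conjugates the flow. Copying a deformation along an orbit is a known device in one-dimensional dynamics [Ser77, Eyn19].

*Proof sketch.* Place a deformation of height $r^\beta$ and width $r$ at distance $r$ from $p$, and copy it to the preimages of its support under $\varphi$. The resulting diffeomorphism commutes with $\varphi$ outside the first ball. Conjugating by it changes $\varphi$ by a single undetectable bump. The copies grow in height by $e^{\rho\lambda\Delta}$ per step and in width by $e^{\lambda\Delta}$. They therefore stay $\beta$-smooth when $\rho\le\beta$, and reach height $r^{\beta-\rho}$ at width one. ∎

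### 3.4 Combined Bounds

**Corollary 3.6.** *In the setting of Theorem 3.5, let $\Delta\le\Delta_\ell$. Over both $\mathcal S_0$ and $\mathcal S$, the minimax squared error has order*
$$n^{-\frac{2(\beta-\rho)_+}{2\beta+d}}$$
*at every slow point and in $L^q(Q)$ for every $q\in[1,\infty]$.*

*Proof.* Combine Theorems 3.4 and 3.5. For $\rho\ge\beta$, the upper bound holds because $\mathcal F$ is bounded. ∎

**Remark 3.7.**

(i) **Adaptivity.** The estimator (5) attains the rate without knowing $p,\lambda,\rho$ or $M$.

(ii) **No Logarithm.** Uniform loss usually costs a logarithmic factor. Here the error on all of $Q$ is dominated by the noise in a few cells next to $p$.

(iii) **Time Step.** Some restriction on $\Delta$ is necessary. Two linear spirals whose angular speeds differ by $2\pi/\Delta$ have the same time-$\Delta$ map. Appendix E replaces $\Delta\le\Delta_\ell$ by a known bound on the angular speeds at $p$. For real eigenvalues, every $\Delta>0$ is then allowed.

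## 4 Hyperbolic Model

In general, a solution need not approach an equilibrium in either direction of time. It turns out to be enough that every state is joined to an equilibrium by a bounded number of orbit segments of logarithmic duration.

### 4.1 Model

**Definition 4.1.** Let $\kappa,J\ge1$ be integers and $M\ge1$. The class $\mathcal H=\mathcal H(\kappa,J,M)$ consists of all $f\in\mathcal F$ with the following properties.

(i) The set $Q$ is forward invariant, and $Q_1=U(f,Q,1)$ has distance at least $1/M$ from $\partial Q$.

(ii) For all $x\in Q_1$ and $s\in(0,1]$, there are an equilibrium $p\in Q_1$, times $t_1,\dots,t_J$ of either sign, and points $y_i\in Q_1$ with $y_i'=U(f,y_i,t_i)\in Q_1$, such that
$$|p-y_1|\le s,\qquad |y_i'-y_{i+1}|\le s\ \ (i<J),\qquad |y_J'-x|\le s,\qquad e^{L_1|t_i|}\le Ms^{-\kappa}.$$

A *basic set* is either a hyperbolic equilibrium or a compact, locally maximal, transitive hyperbolic set without equilibria. We call $f$ *Axiom A on $Q$* if its non-wandering set in $Q$ is a finite disjoint union of basic sets. Smale's Axiom A implies this by the spectral decomposition theorem [Sma67, FH19].

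**Proposition 4.2.** *If $f\in\mathcal F$ points inward and is Axiom A on $Q$, then $f\in\mathcal H(\kappa,J,M)$ for some $\kappa,J,M$ that depend only on $f$, $Q$ and $L_1$.*

The proof is given in Appendix D.2.

### 4.2 Upper Bound

**Theorem 4.3.** *Set $b=2(1+\kappa)^J-1$ and $\rho^*=b^2$. Let $\beta>\rho^*$ and $\Delta\le\Delta_b$. Then*
$$\sup_{f\in\mathcal H}\mathbf E_f|\hat f-f|_Q^2\le Cn^{-\frac{2(\beta-\rho^*)}{2\beta+d}}.$$

The proof is given in Appendix D.1.

*Proof sketch.* At an equilibrium, the error $f-\hat f$ almost vanishes to high order. This property passes along an orbit segment of logarithmic duration, at the price of a fixed fraction of the order. After $J$ segments it has reached every state. The resulting inequality involves only $b$ derivatives of the error. Interpolating these against the $\beta$ available derivatives gives the exponent. ∎

Together with Proposition 4.2, this gives the following.

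**Corollary 4.4.** *Let $f$ be $C^\infty$, bounded with bounded derivatives, inward pointing and Axiom A on $Q$. Let $L_1\ge|Df|_{\mathbb R^d}$. There are $\rho^*<\infty$ and $\Delta^*>0$ such that, for all $\Delta\le\Delta^*$, $\beta>\rho^*$ and $L\ge\|f\|_\beta$,*
$$\mathbf E_f|\hat f-f|_Q^2\le Cn^{-\frac{2(\beta-\rho^*)}{2\beta+d}}.$$

**Remark 4.5.**

(i) **Generality.** In the plane, the hypothesis holds for an open and dense set of inward-pointing fields [Pei62]. In any dimension, it holds for inward-pointing gradients of Morse functions.

(ii) **Exponent.** Neither $\rho^*$ nor $\Delta^*$ depends on $\beta$. At one fixed step, the squared error is therefore $O(n^{-1+\epsilon})$ for any $\epsilon>0$ once $\beta$ is chosen large. We do not claim that $\rho^*$ is optimal. Theorem 3.5 shows that, for $d\ge2$, no value independent of the dynamics is possible.

(iii) **Resonant Cycles.** In polar coordinates, consider $\dot R=R(1-R^2)$ and $\dot\theta=\omega$, with $\omega\Delta=2\pi/q$ for an integer $q$. Replacing $\omega$ by $\omega/(1+\frac12\cos q\theta)$ leaves the time-$\Delta$ map unchanged on an annulus around the cycle. Data from the annulus thus never identify the speed along the cycle. On a disc containing the cycle, Corollary 4.4 applies for large $q$. The missing information comes from the unstable equilibrium at the centre.

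## A Analytical Results

**Notation A.1.** For $f,g\in\mathcal F$, write $\varphi_t=U(f,\cdot,t)$, $\psi_t=U(g,\cdot,t)$, $\varphi=\varphi_\Delta$ and $\psi=\psi_\Delta$. Set
$$w=f-g,\qquad E=w\circ\varphi-D\varphi\,w.$$

We use the following standard consequences of the variational equations and Grönwall's inequality, for $f$ and for $g$:
$$D\varphi_t\,f=f\circ\varphi_t,\qquad |D\varphi_t-I|\le e^{L_1|t|}-1,\qquad \|\varphi-\mathrm{id}\|_\beta+\|f\circ\varphi\|_\beta\le C.$$

**Lemma A.2 (Transport).** *Let $x\in Q$, $0<h\le1$ and $\delta\ge|\varphi-\psi|_{Q\cap B(x,h)}$. Then*
$$|E(x)|\le C\Big[\Big(1+\frac{|f(x)|}h\Big)\delta+h^\beta+\Big(h^{\beta-1}+\frac\delta h\Big)|w(x)|\Big].$$

*Proof.* Take a ball of radius $c_Qh$ in $Q\cap B(x,h)$. Multiplying a rescaled bump on this ball by a suitable polynomial gives a smooth kernel $K$ with
$$\int|K|\le C,\qquad\int|\nabla K|\le C/h,\qquad\int KP=P(x)$$
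for all polynomials $P$ of degree at most $\ell$.

Put $F=\varphi-\psi$ and $v=f\circ\varphi-g\circ\psi$. Then
$$DF\,f=v-D\psi\,w. \tag{7}$$
We integrate (7) against $K$. Integration by parts bounds the left side by
$$\int|\operatorname{div}(Kf)|\,|F|\le C(1+|f(x)|/h)\,\delta.$$
Since $\|v\|_\beta\le C$, we have
$$\int Kv=v(x)+O(h^\beta)=w(\varphi(x))+O(\delta+h^\beta).$$

Let $T$ be the Taylor polynomial of $D\psi$ at $x$ of degree $\ell-1$. The product $Tw$ has bounded $\beta$-Hölder norm on $B(x,1)$. On $B(x,h)$, we have $|D\psi-T|\le Ch^{\beta-1}$ and $|w|\le|w(x)|+Ch$. Thus
$$\int K\,D\psi\,w=D\psi(x)w(x)+O\big(h^\beta+h^{\beta-1}|w(x)|\big).$$
Finally, $DF(x)=\int K\,DF+O(h^{\beta-1})=O(\delta/h+h^{\beta-1})$. This allows us to replace $D\psi(x)$ by $D\varphi(x)$. ∎

**Lemma A.3 (Equilibrium).** *Let $p\in Q$ with $f(p)=0$. Let $R\le1$ and $\Delta\le\Delta_j$. Then every polynomial map $P$ of degree at most $j$ satisfies*
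$$|w|_{Q\cap B(p,R)}\le\frac2\Delta|\varphi-\psi|_{Q\cap B(p,R)}+5|w-P|_{B(p,2R)}.$$

*Proof.* Differentiating $t\mapsto\psi_{\Delta-t}(\varphi_t(x))$ gives Alekseev's formula
$$\varphi(x)-\psi(x)=\int_0^\Delta D\psi_{\Delta-t}(\varphi_t(x))\,w(\varphi_t(x))\,dt.$$
Let $x\in Q\cap B(p,R)$ and $0\le t\le\Delta$. As $L_1\Delta\le1/4$, we have
$$|\varphi_t(x)-x|\le2L_1\Delta R\le R,\qquad|D\psi_{\Delta-t}-I|\le2L_1\Delta.$$
Put $S=|P|_{Q\cap B(p,R)}$ and $S'=|w-P|_{B(p,2R)}$. By (4),
$$\Big|\frac{\varphi(x)-\psi(x)}\Delta-P(x)\Big|\le2S'+2L_1\Delta\,C_{Q,j}S\le2S'+\frac S2.$$
Taking the supremum over $x$ gives $S\le\frac2\Delta|\varphi-\psi|_{Q\cap B(p,R)}+4S'$. Now use $|w|\le S+S'$ on $Q\cap B(p,R)$. ∎

## B Regression Step

Since $|\hat f-f|\le2L$, it suffices to prove the upper bounds for large $n$.

**Lemma B.1.** *Let $f\in\mathcal F$ and $n\ge C$. There are random variables $\xi_a\ge1$ with*
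$$|P_a-\varphi|_{Q\cap B(z_a,r)}\le\xi_ar^\beta,\qquad\mathbf P(\xi_a>t)\le Ce^{-ct^2}.$$

*Proof.* Use the monomials in $(x-z_a)/r$ as a basis. A polynomial with unit coefficient vector has modulus at least $c$ on some ball of radius $cr$ in $Q\cap B(z_a,r)$. Since $mr^d\to\infty$, COVER shows that all eigenvalues of the Gram matrix have order $mr^d$.

Least squares reproduces the Taylor polynomial of $\varphi$ at $z_a$. The Taylor remainder changes the coefficients by $O(r^\beta)$. The noise changes them by a sub-Gaussian vector of scale $C(mr^d)^{-1/2}\le Cr^\beta$. ∎

Let $\mathcal G$ be the event $\max_a\xi_a\le\log(1/r)$. There are at most $Cr^{-d}$ centres, so $\mathbf P(\mathcal G^c)\le Cr^{2\beta}$. Hence $\mathcal G^c$ contributes at most $Cr^{2\beta}$ to the squared risk and can be ignored.

On $\mathcal G$, we have $|\hat\varphi-\varphi|_Q\le r$ for large $n$. The denominator in (5) is then within a factor 2 of
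$$\omega(x)=\log\big(e+|\varphi(x)-x|/r\big).$$
Comparing $\hat f$ with the candidate $f$ in (5) gives, on $\mathcal G$,
$$|U(\hat f,x,\Delta)-\varphi(x)|\le8\,\omega(x)\sup_{y\in Q}\frac{|\hat\varphi(y)-\varphi(y)|}{\omega(y)},\qquad x\in Q. \tag{8}$$

## C Proofs for Section 3

### C.1 Monostable Model – Upper Bound

**Proposition C.1.** *Let $f\in\mathcal S$, $g\in\mathcal F$, $\rho<\beta$ and $\Delta\le\Delta_\ell$. Let $0<r\le c$ and $1\le Z\le\log^2(1/r)$. If*
$$|\varphi(x)-\psi(x)|\le Zr^\beta\log(e+|x-p|/r)\qquad\text{for all }x\in Q,$$
*then $|w|_Q\le CZr^{\beta-\rho}$.*

*Proof.* Fix $y_0\in Q$. Set $y_i=\varphi^i(y_0)$ and $s_i=e^{-\lambda\Delta i}$. By (6),
$$|y_i-p|+|f(y_i)|\le Cs_i.$$
Let $I$ be the last index with $s_I\ge r$. Then $s_I\asymp r$ and $I\le C\log(1/r)$.

(a) **End of the orbit.** Apply Lemma A.3 with $R=Cr$ and the Taylor polynomial of $w$ at $p$ of degree $\ell$. It gives $|w(y_I)|\le CZr^\beta$.

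(b) **Along the orbit.** For $i\le I$, set
$$u_i=s_i/r\ge1,\qquad\gamma=\frac1{2\beta},\qquad h_i=ru_i^\gamma.$$
Then $h_i\le\min(s_i,r^{1/2})$ and $h_i^\beta=r^\beta u_i^{1/2}$. On $Q\cap B(y_i,h_i)$, the hypothesis gives $|\varphi-\psi|\le CZr^\beta u_i^{\gamma/2}$. Lemma A.2 yields
$$|E(y_i)|\le CZr^\beta u_i^{1-\gamma/2}+\theta|w(y_i)|,\qquad\theta=CZr^{(\beta-1)/2}.$$

(c) **Summation.** Iterating the definition of $E$ gives, for $j\le I$,
$$w(y_j)=D\varphi^{I-j}(y_j)^{-1}w(y_I)-\sum_{i=j}^{I-1}D\varphi^{i+1-j}(y_j)^{-1}E(y_i).$$
By (6), $|D\varphi^{i-j}(y_j)^{-1}|\le M(s_j/s_i)^\rho$. Hence $A=\max_{j\le I}s_j^{-\rho}|w(y_j)|$ satisfies
$$A\le CZr^{\beta-\rho}\Big(1+\sum_{i<I}u_i^{1-\rho-\gamma/2}\Big)+C\theta IA.$$
The sum is bounded, because $\rho\ge1$ and the $u_i\ge1$ form a geometric sequence. For small $r$, we have $C\theta I\le1/2$. Thus $|w(y_0)|\le A\le CZr^{\beta-\rho}$. ∎

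*Proof of Theorem 3.4.* Choose a fixed $i$ with $Me^{-\lambda\Delta i}\le1/2$. For $x\in Q$,
$$\tfrac12|x-p|\le|\varphi^i(x)-x|\le C|\varphi(x)-x|\le C|x-p|. \tag{9}$$
Therefore $\omega(x)\asymp\log(e+|x-p|/r)$. Put $l_a=\log(e+|z_a-p|/r)$. By (8) and Lemma B.1, the hypothesis of Proposition C.1 holds on $\mathcal G$ with $g=\hat f$ and $Z=C\max_a\xi_a/l_a$.

At most $C(1+R)^d$ centres lie in $B(p,Rr)$, so $\sum_ae^{-cl_a^2}\le C$. For $t\ge1$, we have $t^2l_a^2\ge(t^2+l_a^2)/2$. A union bound gives
$$\mathbf P\big(\max_a\xi_a/l_a>t\big)\le Ce^{-ct^2}.$$
Hence $\mathbf EZ^2\le C$, and the squared risk is at most $Cr^{2(\beta-\rho)}$. ∎

### C.2 Monostable Model – Lower Bound

*Proof of Theorem 3.5.* Here $\varphi_t$ is the flow of $f_0$. For a diffeomorphism $\Phi$, write $\Phi^*V=(D\Phi)^{-1}V\circ\Phi$. Write $\exp V$ for the time-one map of a field $V$, and $[V,f_0]=Df_0\,V-DV\,f_0$.

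The basin of $p$ is open. It therefore contains the closed $2\epsilon_0$-neighbourhood $Q'$ of $Q$ for some $\epsilon_0>0$. Let $Q''$ be the closed $\epsilon_0$-neighbourhood. Both sets are convex.

(a) **Flow estimates.** Set $A=Df_0(p)$, $R_t=Df_0\circ\varphi_t-A$ and $N_t=(D\varphi_t)^{-1}$. Then
$$D\varphi_t=e^{tA}+\int_0^te^{(t-u)A}R_uD\varphi_u\,du,\qquad N_t=e^{-tA}-\int_0^tN_uR_ue^{-(t-u)A}\,du. \tag{10}$$
Since $A$ is diagonalizable, $|e^{tA}|\le Ce^{-\lambda t}$ and $e^{\rho\lambda t}\le|e^{-tA}|\le Ce^{\rho\lambda t}$. We claim that, for every $j$ and $t\ge0$,
$$\|\varphi_t-p\|_{C^{j+1}(Q')}\le C_je^{-\lambda t},\qquad\|N_t\|_{C^j(Q')}\le C_je^{\rho\lambda t}. \tag{11}$$
If $\int_0^\infty\|R_u\|_{C^j(Q')}\,du<\infty$, then (11) follows from (10), Grönwall's inequality and $\varphi_t(p)=p$. The integral is finite for $j=0$, since $\varphi_t\to p$ uniformly and exponentially fast on $Q'$. Moreover, (11) for $j$ makes it finite for $j+1$. The claim follows by induction.

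For $y\in Q'$, (10) and (11) give
$$|D\varphi_t(y)-e^{tA}|\le C|y-p|e^{-\lambda t},\qquad|N_t(y)-e^{-tA}|\le C|y-p|e^{\rho\lambda t}.$$
By the first bound, $p+v$ is slow for small $v\ne0$ in the invariant subspace belonging to the eigenvalues of real part $-\lambda$. By the second, $|N_t(y)|\ge e^{\rho\lambda t}/2$ near $p$. The orbit of $x_0$ enters this neighbourhood, so
$$|N_t(x_0)|\ge ce^{\rho\lambda t}. \tag{12}$$

(b) **Construction.** In this proof, decrease $r$ by a bounded factor so that $r=e^{-\lambda\Delta i_0}$ with $i_0\in\mathbb N$. Set $z=\varphi^{i_0}(x_0)$. As $x_0$ is slow and $A$ is invertible, $|z-p|\asymp|f_0(z)|\asymp r$ for large $n$.

There are a norm $|\cdot|_*$ and $\theta<1$ such that $|\varphi(y)-p|_*\le\theta|y-p|_*$ near $p$. Choose $c_0$, independent of $n$, so small that $B_0=B(z,c_0r)$ satisfies
$$\theta\max_{B_0}|\cdot-p|_*<\min_{B_0}|\cdot-p|_*.$$
Then the sets $B_i=\varphi^{-i}(B_0)$, $i\in\mathbb Z$, are pairwise disjoint. Put $\sigma_i=re^{\lambda\Delta i}$. By (11), there is a last index $I\ge i_0$ for which $B_I$ meets $Q'$, and $r\le\sigma_i\le C$ for $0\le i\le I$.

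Let $\mathbf e$ be a unit vector maximizing $|N_{i_0\Delta}(x_0)\mathbf e|$. Let $\chi$ be smooth, supported in the open unit ball, with $\chi(0)=1$. For a small $\tau>0$, to be fixed independently of $n$, define
$$V(y)=\tau r^{\max(\beta,\rho)}\,\chi\Big(\frac{y-z}{c_0r}\Big)\Big\langle\frac{y-z}r,\frac{f_0(z)}{|f_0(z)|}\Big\rangle\,\mathbf e,$$
$$V_i=(\varphi^i)^*V,\qquad\Phi=\exp\Big(\sum_{i=0}^IV_i\Big).$$
The constants below do not depend on $\tau$.

On $B_i$, $0\le i\le I$, we have $\Phi=\varphi^{-i}\circ\exp V\circ\varphi^i$. Elsewhere $\Phi$ is the identity. Thus $\Phi\circ\varphi=\varphi\circ\Phi$ outside $B_0\cup B_{I+1}$. Since $B_{I+1}$ misses $Q$ and $\Phi$ is the identity on $\varphi(B_0)$,
$$\Phi^{-1}\circ\varphi\circ\Phi=\varphi\circ\exp V\quad\text{on }Q. \tag{13}$$
Fix a smooth cutoff $\zeta$ that equals 1 near $Q$ and is supported in the interior of $Q''$. The alternative is
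$$f_1=f_0+\zeta\,(\Phi^*f_0-f_0).$$

(c) **Smoothness.** Let $W=[V,f_0]$ and $W_i=(\varphi^i)^*W$. As $\varphi^*f_0=f_0$, we have $W_i=[V_i,f_0]$. Because $|f_0|\le Cr$ on $B_0$,
$$|D^jV|+|D^jW|\le C_j\tau r^{\max(\beta,\rho)-j}.$$
By (11), on $Q'$ the derivatives of $\varphi^i$ are $O(r/\sigma_i)$, while $N_{i\Delta}$ and its derivatives are $O((\sigma_i/r)^\rho)$. Set $\alpha=\tau r^{(\beta-\rho)_+}$. The chain and product rules give
$$|D^jV_i|_{Q'}+|D^jW_i|_{Q'}\le C_j\alpha\sigma_i^{\rho-j}\le C_j\tau\sigma_i^{\beta-j}. \tag{14}$$
The last step uses $r\le\sigma_i$ if $\rho\le\beta$, and $\sigma_i\le C$ otherwise.

We have $\Phi^*f_0-f_0=\sum_{i=0}^Iv_i$, where
$$v_i=\int_0^1(\exp uV_i)^*W_i\,du$$
is supported in $B_i$. For small $\tau$, the maps $\exp uV_i$, $0\le u\le1$, send $Q''$ into $Q'$. In the coordinates $x/\sigma_i$, (14) bounds $V_i$ and its derivatives up to order $\ell+2$ by $C\tau$. In these coordinates its flow has bounded derivatives and bounded inverse Jacobian. Hence
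$$|D^jv_i|_{Q''}\le C\alpha\sigma_i^{\rho-j}\le C\tau\sigma_i^{\beta-j},\qquad j\le\ell+1. \tag{15}$$

Use $j=\ell+1$ for increments shorter than $\sigma_i$, and $j=\ell$ for longer ones. This bounds the $\beta$-Hölder norm of $v_i$ on $Q''$ by $C\tau$. The supports are disjoint, so any two points see at most two summands. Therefore $\|f_1-f_0\|_\beta\le C\tau$.

(d) **Membership.** For small $\tau$, the field $f_1$ belongs to $\mathcal F$, points inward, and is within $\epsilon$ of $f_0$. Its forward flow on $Q$ is $\psi_t=\Phi^{-1}\circ\varphi_t\circ\Phi$.

The map $\Phi$ is the identity near $p$. For small $\tau$, it sends $Q$ into $Q'$, and its Jacobian is within $1/2$ of the identity matrix on $Q$. For $x\in Q$, it follows that
$$|\psi_t(x)-p|\le2|\varphi_t(\Phi(x))-p|,\qquad D\psi_t(x)^{-1}=D\Phi(x)^{-1}N_t(\Phi(x))\,D\Phi(\psi_t(x)).$$
Now (11) gives (6) for both $f_0$ and $f_1$, with a constant $M_0$ depending only on $f_0$ and $Q$.

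(e) **Distance between hypotheses.** We have $\sigma_{i_0}=1$ and $V_{i_0}(x_0)=0$. Consequently
$$v_{i_0}(x_0)=\Big(\int_0^1e^{-uDV_{i_0}(x_0)}\,du\Big)W_{i_0}(x_0),$$
and the matrix in brackets is within $C\tau$ of the identity. By (12),
$$|W_{i_0}(x_0)|=\tau r^{\max(\beta,\rho)}\,\frac{|f_0(z)|}r\,|N_{i_0\Delta}(x_0)\mathbf e|\ge c\alpha.$$
By (15), $|Dv_{i_0}|_Q\le C\alpha$. Thus $|v_{i_0}|\ge c\alpha$ on $Q\cap B(x_0,c)$. The other $v_i$ vanish there, so
$$|f_1(x_0)-f_0(x_0)|\ge c\alpha,\qquad\|f_1-f_0\|_{L^1(Q)}\ge c\alpha. \tag{16}$$

(f) **Kullback–Leibler divergence.** By (13), $|\psi_{i\Delta}-\varphi_{i\Delta}|_Q\le C\tau r^\beta$ for $i\le k$. These differences vanish outside $B_0\cup\dots\cup B_{k-1}$. Each of these $k$ sets has diameter at most $Cr$, so together they contain at most $Cmr^d$ initial conditions. By NOISE,
$$\mathrm{KL}(\mathbf P_{f_1},\mathbf P_{f_0})\le C\tau^2nr^{2\beta+d}\le C\tau^2\le\tfrac12$$
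for small $\tau$. By the two-point bound [Tsy09, Theorem 2.2], any estimator then errs by at least half the distance in (16), with probability at least $1/4$, under one of the hypotheses. This proves both risk bounds.

(g) **The case $\rho\ge\beta$.** Now $\alpha=\tau$ does not depend on $n$. By Arzelà–Ascoli, the alternatives converge in $C^1$ along a subsequence as $n\to\infty$. The limit belongs to $\mathcal S_0$ and satisfies (16). Since $V\to0$ uniformly, (13) shows that its time-$\Delta$ map equals $\varphi$ on $Q$. By forward invariance, all iterates agree as well. ∎

## D Proofs for Section 4

### D.1 Hyperbolic Model – Upper Bound

**Proposition D.1.** *Let $f\in\mathcal H$, $g\in\mathcal F$, $b=2(1+\kappa)^J-1<\beta$ and $\Delta\le\Delta_b$. Then*
$$|w|_Q\le C\,|\varphi-\psi|_Q^{\frac{\beta-1}{\beta+b^2-b}}.$$

*Proof.* Set
$$\delta=|\varphi-\psi|_Q,\qquad\eta=\delta+|E|_Q,\qquad h=|w|_Q^{1/\beta}\le C.$$
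We may assume $\delta\le1$ and $h>0$. Lemma A.2 at scale $\delta^{1/\beta}$ gives
$$\eta\le C\delta^{(\beta-1)/\beta}. \tag{17}$$
If $\delta=0$, let the scale tend to zero instead.

The Taylor polynomial of $w$ of degree $\ell$ at $x\in Q$ is $O(h^\beta)$ on $Q\cap B(x,\min(h,1))$. Bounding its coefficients gives
$$|D^jw|_Q\le Ch^{\beta-j}\le CN\quad\text{for }j\le b,\qquad\text{where }N=h^{\beta-b}.$$
The main claim is the implication
$$0<s\le\frac1{2M}\ \text{ and }\ \eta\le Ns^b\quad\Longrightarrow\quad|w|_Q\le C_1Ns. \tag{18}$$
Assume its hypotheses.

(a) **Extrapolation.** Let $1\le j\le b$. If $|w|\le CN\sigma^j$ on a ball $B(y,\sigma)\subset Q$, then
$$|w(y')|\le CN(\sigma+|y'-y|)^j\qquad\text{for all }y'\in Q. \tag{19}$$
Indeed, the Taylor polynomial of degree $j-1$ at $y$ has remainder at most $CN|y'-y|^j$. It is therefore $O(N\sigma^j)$ on the ball, and $O(N\sigma^j(1+|y'-y|/\sigma)^{j-1})$ everywhere.

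(b) **Flat points.** The set $Q_1$ is forward invariant, and its $2s$-neighbourhood lies in $Q$. Call $y\in Q_1$ *$j$-flat* if
$$|w|\le CNs^j\quad\text{on }B(\varphi_t(y),s)\text{ for all }t\in[0,\Delta].$$
The whole interval $[0,\Delta]$ is needed because $E$ only links times that differ by multiples of $\Delta$. The constant will be enlarged a number of times that depends only on $J$.

By (19), every point of $Q_1$ within distance $s$ of a $j$-flat point is $j$-flat. Every equilibrium in $Q_1$ is $b$-flat, by Lemma A.3 with $R=s$ and the Taylor polynomial of degree $b-1$.

(c) **Transfer along a segment.** Let $y$ be $j$-flat, where $j=(1+\kappa)j'+\kappa\le b$ for an integer $j'\ge1$. Let $y'=\varphi_T(y)\in Q_1$ with $e^{L_1|T|}\le Ms^{-\kappa}$. We show that $y'$ is $j'$-flat.

Fix $t'\in[0,\Delta]$ and write $T+t'=q\Delta+t$ with $q\in\mathbb Z$ and $t\in[0,\Delta)$. The points $z=\varphi_t(y)$ and $z'=\varphi_{t'}(y')$ satisfy
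$$z'=\varphi^q(z),\qquad e^{L_1\Delta|q|}\le Cs^{-\kappa}.$$
The orbit between them lies in $Q_1$. Set $\sigma=cs^{1+\kappa}$ with $c$ small. For every $i$ between $0$ and $q$,
$$\varphi^{-i}(B(z',\sigma))\subset B(\varphi^{-i}(z'),s)\subset Q.$$
For $x\in Q$, the definition of $E$ gives
$$|w(\varphi(x))|\le e^{L_1\Delta}|w(x)|+\eta,\qquad|w(x)|\le e^{L_1\Delta}\big(|w(\varphi(x))|+\eta\big). \tag{20}$$
Iterate the first or the second inequality, according to the sign of $q$. This yields
$$|w|_{B(z',\sigma)}\le Cs^{-\kappa}(Ns^j+\eta)\le CNs^{j-\kappa}\le CN\sigma^{j'}.$$
By (19), $|w|\le CNs^{j'}$ on $B(z',s)$, as required.

(d) **Conclusion.** Set $b_i=2(1+\kappa)^{J-i}-1$. Then $b_0=b$, $b_J=1$ and $b_{i-1}=(1+\kappa)b_i+\kappa$. Given $x\in Q_1$, follow the chain of Definition 4.1. By (b) and (c), the point $y_i'$ is $b_i$-flat. Hence $x$ is $1$-flat, and $|w|_{Q_1}\le CNs$.

Every point of $Q$ enters $Q_1$ within $\lceil1/\Delta\rceil$ steps. Thus (20) extends the bound to $Q$, which proves (18).

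Now take $s=c_1h^b$, with $c_1$ so small that $s\le1/(2M)$ and $C_1c_1<1$. The conclusion of (18) would read $h^\beta\le C_1c_1h^\beta$, which is false. Therefore
$$\eta>Ns^b=c_1^b\,h^{\beta+b^2-b}.$$
Combining this with (17) proves the proposition. ∎

*Proof of Theorem 4.3.* We have $1\le\omega\le C\log(1/r)$. On $\mathcal G$, (8) gives
$$|U(\hat f,\cdot,\Delta)-\varphi|_Q\le Cr^\beta\log^2(1/r).$$
As $b\ge3$,
$$\frac{\beta-1}{\beta+b^2-b}=1-\frac{b^2-b+1}{\beta+b^2-b}>1-\frac{b^2}\beta.$$
The strict inequality absorbs the logarithm. Proposition D.1 yields $|\hat f-f|_Q\le Cr^{\beta-b^2}$ on $\mathcal G$. ∎

### D.2 Axiom A Systems

Let $\Lambda_1,\dots,\Lambda_{J_0}$ be the basic sets. We use two standard facts of hyperbolic dynamics [Bow72, FH19]. There are disjoint open neighbourhoods $O_i\supset\Lambda_i$ and constants $c,C$ such that, for all $T\ge1$:

- **(H1)** If $\varphi_t(y)\in O_i$ for all $|t|\le T$, then $\operatorname{dist}(y,\Lambda_i)\le Ce^{-cT}$.
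- **(H2)** For $y,z\in\Lambda_i$, there are $\tilde y\in\Lambda_i$ and $t\in[0,CT]$ with $|\tilde y-y|+|\varphi_t(\tilde y)-z|\le Ce^{-cT}$.

Both follow from shadowing in locally maximal hyperbolic sets. Two orbits that stay close near $\Lambda_i$ during $[-T,T]$ are exponentially close in the middle, up to a time shift. For (H1), shadow the given orbit by one in $\Lambda_i$. For (H2), shadow the concatenation of $\varphi_{[-T,T]}(y)$, a connecting piece of bounded duration supplied by transitivity, and $\varphi_{[-T,T]}(z)$.

*Proof of Proposition 4.2.* Property (i) of Definition 4.1 holds because $f$ points inward. We verify (ii). Fix $s\in(0,1]$.

(a) **Every orbit approaches a basic set quickly.** The compact set $Q\setminus\bigcup_iO_i$ consists of wandering points. Cover it by finitely many open sets $O$ with $\varphi_t(O)\cap O=\emptyset$ for $t\ge C$. The times that any forward orbit in $Q$ spends outside $\bigcup_iO_i$ are then covered by at most $C$ intervals of length $C$.

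Hence, before time $CT$, the orbit spends a closed interval of length $2T$ in a single $O_i$. By (H1), there is $T_s\le C(1+\log(1/s))$ such that the sets
$$X_i=\{y\in Q_1:\operatorname{dist}(\varphi_t(y),\Lambda_i)<s/2\text{ for some }t\in[0,T_s]\}$$
cover $Q_1$.

(b) **The basic sets are linked.** Each $X_i$ is relatively open and contains $\Lambda_i$. The set $Q_1$ is connected. So the graph that joins $i$ and $j$ when $X_i\cap X_j\ne\emptyset$ is connected. An edge provides an orbit segment in $Q_1$ of duration at most $T_s$, with one end within $s/2$ of $\Lambda_i$ and the other within $s/2$ of $\Lambda_j$.

(c) **The chain.** One basic set is an equilibrium $p$. Given $x\in Q_1$, take a simple path in the graph from $\{p\}$ to an index $i$ with $x\in X_i$. Use the segments of its edges, followed by the backward segment from near $\Lambda_i$ to $x$. Between consecutive segments, insert a segment from (H2) with accuracy $s/2$.

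This gives at most $2J_0$ segments, with gaps at most $s$ and durations at most $C(1+\log(1/s))$. After padding with segments of duration zero, (ii) holds with $J=2J_0$ and suitable $\kappa$ and $M$. ∎

## E Long Time Steps

Let $\Delta>0$ be arbitrary and $0\le\nu<\pi$. Let $\mathcal S^\nu$ consist of those $f\in\mathcal S$ for which every eigenvalue $\mu$ of $Df(p)$ satisfies $\ell\Delta|\operatorname{Im}\mu|\le\nu$. This class is compact.

**Theorem E.1.** *Let $\rho<\beta$, and take the minimum in (5) over $\mathcal S^\nu$. Then the bound of Theorem 3.4 holds uniformly over $\mathcal S^\nu$. If $f_0\in\mathcal S^\nu$, the bounds of Theorem 3.5 hold over $\mathcal S_0\cap\mathcal S^\nu$.*

*Proof.* The alternative in Appendix C.2 equals $f_0$ near $p$, which gives the second statement.

The upper bound used $\Delta\le\Delta_\ell$ only in step (a) of Proposition C.1. So it suffices to show, for $f,g\in\mathcal S^\nu$ and $R\le1$, that
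$$|w|_{B(p,R)}\le C(\delta+R^\beta),\qquad\text{where }\delta=|\varphi-\psi|_{Q\cap B(p,R)}. \tag{21}$$

Let $p'$ be the equilibrium of $g$. By (9) for $g$, we have $|p-p'|\le C|\psi(p)-p|\le C\delta$. Set
$$\tilde f(y)=f(p+Ry)/R,\qquad\tilde g(y)=g(p'+Ry)/R.$$
These fields and their time-$\Delta$ maps $\tilde\varphi,\tilde\psi$ vanish at $0$. They have bounded $\ell$-jets there, with Taylor remainders $O(R^{\beta-1})$ on the unit ball. On a sub-ball of radius $c_Q$, we have $|\tilde\varphi-\tilde\psi|\le C\delta/R$. Hence the $\ell$-jets of $\tilde\varphi$ and $\tilde\psi$ differ by at most $C\eta$, where $\eta=\delta/R+R^{\beta-1}$.

On the finite-dimensional space of $\ell$-jets of scalar functions at $0$, define $\mathcal L_fv=Dv\,\tilde f$. Then $e^{\Delta\mathcal L_f}v$ is the jet of $v\circ\tilde\varphi$. With the same definition for $g$, we get
$$|e^{\Delta\mathcal L_f}-e^{\Delta\mathcal L_g}|\le C\eta.$$

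The eigenvalues of $\mathcal L_f$ are sums of at most $\ell$ eigenvalues of $Df(p)$. Thus $\Delta\mathcal L_f$ and $\Delta\mathcal L_g$ lie in a fixed compact set of matrices with spectrum in $\{|\operatorname{Im}\mu|\le\nu\}$. The principal logarithm inverts the exponential on this set and is Lipschitz on its image. Therefore $|\mathcal L_f-\mathcal L_g|\le C\eta$.

Applying these operators to the coordinate functions shows that the $\ell$-jets of $\tilde f$ and $\tilde g$ differ by at most $C\eta$. Undoing the scaling and using $|p-p'|\le C\delta$ gives (21). ∎
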